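\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Ot}{\tilde O}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title[Drift estimation under unknown noise correlation]{Minimax drift estimation for linear SPDEs with additive Gaussian noise of unknown correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a drift parameter of a diagonalizable linear parabolic SPDE from $N$ Fourier modes observed on a fixed time interval. The noise has an arbitrary unknown intensity in each mode. In time it is an arbitrary unknown continuous Gaussian process with stationary increments, with no condition on its spectral measure. We determine the asymptotic minimax risk over this whole class, including the constant, and attain it by a pathwise estimator. Both the rate and the condition for consistency are the same as for known space-time white noise. Ignorance of the noise costs an explicit constant factor, which equals one in the critical dimension. The estimator is asymptotically normal under a weak non-degeneracy condition, which holds for fractional noise with any Hurst index.
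\end{abstract}

\maketitle

\section{Introduction}

A drift parameter of a parabolic SPDE can often be recovered on a fixed time interval by observing more and more Fourier modes. Suppose that the $k$-th mode relaxes at the rate $\mu_k=\lambda\alpha_k+\beta_k$, with $\lambda$ unknown. If the noise is white in time, the Fisher information of $N$ modes observed on $[0,T]$ is asymptotically
\[
I_N(\lambda)=T\sum_{k=1}^N\frac{\alpha_k^2}{2\mu_k},
\]
and consistent estimation is possible exactly when $I_N\to\infty$ \cite{HR}. The theory for such noise now includes semilinear equations \cite{PS} and noisy observations \cite{PR}.

For noise correlated in time, the spectral estimators known to us rely on a fractional Brownian model. Cialenco, Lototsky and Posp\'\i\v sil \cite{CLP} treated the maximum likelihood estimator for a known Hurst index $H\ge1/2$, and K\v r\'\i\v z \cite{Kriz} a minimum-contrast estimator for all $H$. Our starting point is the paper of K\v r\'\i\v z and \v Snup\'arkov\'a \cite{KS}, whose aim is computable drift estimation under autocorrelated noise. They write the Skorokhod integral in the least-squares estimator as a pathwise integral minus a compensation, and they solve the resulting implicit equation for $\lambda$. The compensation is calculated from the fractional covariance. The other two estimators need this covariance as well.

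We ask whether a model for the autocorrelation is needed at all. In a single stationary mode, the drift cannot be separated from the colour of the noise. An SPDE, however, passes noises of the same temporal colour through many different filters, and we show that this is enough. Let $\eta$ denote the spectral measure of the noise, its intensities in the individual modes, and the initial condition. All of these are arbitrary and unknown. Our main result, Theorem~\ref{thm:main}, states that whenever $I_N\to\infty$,
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\ \inf_{\check\lambda_N}\ \sup_{\lambda,\eta}\ J_N(\lambda)\,\E(\check\lambda_N-\lambda)^2=1,
\qquad
J_N=I_N-\frac TN\sum_{j,k=1}^N\frac{\alpha_j\alpha_k}{\mu_j+\mu_k}.
\end{equation}
The ratio $J_N/I_N$ has a positive limit, so the white-noise rate is attainable simultaneously for all these noises. This improves on \cite{KS} even for fractional noise: the rate does not deteriorate for $H\ge3/4$, and the mean-reversion coefficient of the heat equation is estimated consistently in every dimension $d\ge2$.

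The main difficulty is that the spectral measure may have gaps, atoms and oscillations at every scale. The noise may then have far fewer effective degrees of freedom on $[0,T]$ than white noise. We resolve this by a dichotomy that can be decided from the data. If the covariance has almost full rank in almost all narrow frequency bands, we whiten it empirically and compare the modes with each other. Otherwise, spectral factorization turns the missing directions into a filter that nearly annihilates the noise. This filter exposes the initial transient of a single mode, which gives $\lambda$ with an error smaller than any power of the mode number.

Several ingredients have a history. The implicit pathwise equation follows \cite{KS}. Eliminating a common unknown spectrum by comparing log-spectra is classical in time series analysis \cite{CD,FS}, and a related cancellation underlies blind multichannel identification \cite{XLTK}. Our band statistics resemble multitaper statistics \cite{Th}, and outer factors are the basic tool of prediction theory \cite{DM}. Noise that is constant in time, an extreme member of our class, is studied in \cite{CKL}. To our knowledge, the dichotomy, the uniformity over all spectral measures and the formula \eqref{eq:intro} are new.

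Section~\ref{sect:setup} describes the model, and Section~\ref{sect:est} constructs the estimator. Section~\ref{sect:block} shows that its defining equations are uniquely solvable and linearizes the solution. Section~\ref{sect:minimax} contains the minimax theorem, asymptotic normality and examples, including a semilinear one. Section~\ref{sect:concl} concludes. Standard facts on Gaussian vectors and spectral factorization are collected in the Appendix.

\section{Problem setup}\label{sect:setup}

\subsection{The model}
We consider the equation
\[
{\rm d} X(t)=(\lambda A_1+A_0)X(t)\d t+\sum_{k\ge1}\sigma_ke_k\d\zeta_k(t),
\]
where $\{e_k\}$ is an orthonormal basis with $A_1e_k=-\alpha_ke_k$ and $A_0e_k=-\beta_ke_k$. It is understood as the system of pathwise integral equations for the modes,
\begin{equation}\label{eq:modes}
{\rm d} x_k(t)=-\mu_k(\lambda)x_k(t)\d t+\sigma_k\d\zeta_k(t),\qquad \mu_k(\lambda)=\lambda\alpha_k+\beta_k .
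\end{equation}
The parameter lies in $\Theta=[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+<\infty$. The eigenvalues $\alpha_k>0$ and $\beta_k\ge0$ are known and have the power growth typical of elliptic operators:
\begin{equation}\label{eq:growth}
\alpha_k/k^p\to\alpha_*>0,\qquad \beta_k/k^r\to\beta_*\ge0 .
\end{equation}
Here $r>0$, $0\le p\le r$, and $\beta_*>0$ if $p<r$. Thus $\mu_k$ is of order $k^r$.

The intensities $\sigma_k>0$ and the initial values $x_k(0)\in\R$ are arbitrary numbers. The $\zeta_k$ are independent copies of a centered Gaussian process on $[0,\infty)$ with stationary increments and continuous paths, which starts at zero and is not identically zero. They have the spectral representation
\[
\zeta_k(t)=\int_\R\frac{\e^{i\omega t}-1}{i\omega}\,Z_k({\rm d}\omega),\qquad \E|Z_k({\rm d}\omega)|^2=G({\rm d}\omega),
\]
where $G\neq0$ is symmetric and $\int(1+\omega^2)^{-1}G({\rm d}\omega)<\infty$. Fractional Brownian motion corresponds to $G({\rm d}\omega)=c|\omega|^{1-2H}\d\omega$.

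\subsection{Statistical problem}
The data are $\{x_k(t):t\in[0,T]\}$, $k\le N$. The horizon $T$ is fixed and $N\to\infty$. The nuisance parameter $\eta=(G,(\sigma_k),(x_k(0)))$ ranges over all the choices described above.

Put $v_k^\theta(t)=\alpha_k\e^{-\mu_k(\theta)t}$. For a finite set $K$ of modes, let $\bar v^\theta$ be the average of $v_k^\theta$ over $K$, and define
\begin{equation}\label{eq:J}
\begin{aligned}
J_K(\vartheta,\theta)&=T\sum_{k\in K}\int_0^\infty(v_k^\vartheta-\bar v^\vartheta)(v_k^\theta-\bar v^\theta)\d t\\
&=T\sum_{k\in K}\frac{\alpha_k^2}{\mu_k(\vartheta)+\mu_k(\theta)}-\frac T{|K|}\sum_{j,k\in K}\frac{\alpha_j\alpha_k}{\mu_j(\vartheta)+\mu_k(\theta)} .
\end{aligned}
\end{equation}
We write $J_K(\theta)=J_K(\theta,\theta)$ and $J_N=J_{\{1,\dots,N\}}$. Set
\[
\varrho=2p-r+1 .
\]
Then $I_N$ is bounded if $\varrho<0$, of order $\log N$ if $\varrho=0$, and of order $N^\varrho$ if $\varrho>0$. For $\varrho\ge0$, comparison of the sums with integrals gives, uniformly on $\Theta$,
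\begin{equation}\label{eq:eff}
\frac{J_N}{I_N}\longrightarrow 1-\frac{4\varrho}{\varrho+1}\int_0^1\frac{t^p}{1+t^r}\d t>0 .
\end{equation}
The limit is positive because $1+t^r>2t^{r/2}$ makes the integral smaller than $1/(\varrho+1)$. Unless stated otherwise, we assume $\varrho\ge0$.

\begin{Remark}
If stationarity of the increments is simply dropped, no uniformly consistent estimator exists. To see this, take zero initial values and switch on a white noise arbitrarily shortly before time $T$.

Random initial values independent of the noise are covered by conditioning. Arbitrary dependence cannot be allowed. If $\zeta_k(t)=tg_k$ with $g_k$ standard Gaussian and $x_k(0)=\sigma_kg_k/\mu_k$, the modes are constant and their law depends only on the ratios $\sigma_k/\mu_k$.
\end{Remark}

\section{Derivation of the estimator}\label{sect:est}

\subsection{An estimating equation without compensation}
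Let $\phi$ be a smooth vector-valued function with compact support in $(0,T)$. The Lebesgue integral $\int(\mu_k(\theta)\phi-\phi')x_k\d t$ equals $\sigma_k\int\phi\d\zeta_k$ when $\theta=\lambda$. Take a family of such functions $\phi_b$. At $\theta=\lambda$, the expected logarithm of the squared norm of this integral is a function of $k$ plus a function of $b$. Any linear combination of these logarithms whose weights have zero row and column sums is therefore centered. This cancellation replaces the compensation of \cite{KS}. It remains to choose the test functions and the weights so that no information is lost.

\subsection{Estimator on a block of modes}
Fix $\gamma>0$ with $40\gamma<\min(1,r)$ and, if $p<r$, with $3\gamma\le r-p$. For a large integer $n$ consider the block
\[
K=K(n)=\{k: n/\log n<k\le n\}
\]
and set
\[
P=\lfloor n^\gamma\rfloor,\quad m=P^{16},\quad \tau=\e^{-P^6},\quad Q=\e^{\log^2n},\quad L=Tn^r,\quad h=2\pi m/L .
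\]
Let $K_1$ consist of the first $m^2$ elements of $K$, let $K_2$ consist of the next $m^2$, and let $K_0$ be the rest.

In this subsection and in Section~\ref{sect:block}, time is rescaled: $x_k(t)$ stands for $x_k(t/n^r)$, $t\in[0,L]$. The rescaled modes solve \eqref{eq:modes} with another noise of the same class and with $\mu_k$, $\alpha_k$ replaced by
\[
\nu_k(\theta)=\mu_k(\theta)/n^r,\qquad a_k=\alpha_k/n^r .
\]

We write $\hat f(\omega)=\int\e^{i\omega t}f(t)\d t$. Let $\chi_0$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$, and let $\chi=1_{[2/P,1-2/P]}*P\chi_0(P\,\cdot)$. Then $0\le\chi\le1$, $\chi$ vanishes outside $[1/P,1-1/P]$, and $\chi=1$ on $[3/P,1-3/P]$. For $1\le b\le\bar b:=\lceil P/h\rceil$ define the frequency band
\[
\Omega_b=\{\omega:(b-1)h\le|\omega|<bh\},\qquad \omega_b=bh .
\]
Let $\phi_b(t)$ be the vector of dimension $M=2m(1-2/P)$ with components
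\[
\sqrt{2/L}\,\chi(t/L)\cos(2\pi jt/L),\qquad \sqrt{2/L}\,\chi(t/L)\sin(2\pi jt/L),
\]
where $j$ runs over the integers with $(b-1)m+m/P<j\le bm-m/P$. The basic statistics are
\[
X_{kb}=\int_0^L\phi_bx_k\d t,\qquad Y_{kb}(\theta)=\int_0^L\big(\nu_k(\theta)\phi_b-\phi_b'\big)x_k\d t .
\]
The block estimator $\hat\lambda_K$ is produced by the following procedure.

\smallskip
\emph{Step 1 (dominant initial value).} If $|x_k(0)|>Q^2|x_k(L)|$ for some $k\in K$, take the least such $k$, return the solution $\theta$ of $\e^{-\nu_k(\theta)}=|x_k(1)/x_k(0)|$, and stop.

\smallskip
\emph{Step 2 (deficient rank).} Put
\[
S_b=\sum_{k\in K_1}\frac{X_{kb}X_{kb}^\top}{x_k(L)^2},\qquad D=2m(1-10/P).
\]
Call the band $b$ \emph{good} if at least $D$ eigenvalues of $S_b$ exceed $\tau$, and \emph{bad} otherwise. If fewer than $\bar b/P^2$ bands are bad, go to Step 3.

Otherwise let $\{\psi_i\}$ be the collection of the functions $u\cdot\phi_b$, where $b$ is bad and $u$ runs over those vectors of an orthonormal eigenbasis of $S_b$ whose eigenvalues are at most $\tau$. Set
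\[
R=|\widehat{1_{[0,1]}}|^2+\tau^{-1}\sum_i|\hat\psi_i|^2 .
\]
Let $\psi$ be the outer factor of $R$ given by Lemma~\ref{lem:factor}. It is real and supported in $[0,L-1]$. Return the solution $\theta$ of
\[
\e^{-\nu_n(\theta)}=\left|\frac{\int\psi(t)x_n(t+1)\d t}{\int\psi(t)x_n(t)\d t}\right|
\]
and stop.

\smallskip
\emph{Step 3 (comparison of modes).} For a good band, let $\Pi_b$ be the $D\times M$ matrix whose rows are orthonormal eigenvectors for the $D$ largest eigenvalues of $S_b$. Let $\cB_*$ consist of the first $P$ good bands, and $\cB$ of the remaining good bands. For $k\in K_2$ and $b\in\cB$ put
\[
\hat\sigma_k=\prod_{b'\in\cB_*}\big|(\Pi_{b'}X_{kb'})_1\big|^{1/P},\quad
\hat\Sigma_b=\sum_{k\in K_2}\frac{\Pi_bX_{kb}X_{kb}^\top\Pi_b^\top}{\hat\sigma_k^2},\quad
W_b=\hat\Sigma_b^{-1/2}\Pi_b .
\]
Define
\[
s_k(\theta,\omega)=\frac{2a_k\nu_k(\theta)}{\omega^2+\nu_k(\theta)^2}.
\]
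Let $w(\theta)$ be the orthogonal projection of the array $(s_k(\theta,\omega_b))_{k\in K_0,b\in\cB}$ onto the arrays with zero row and column sums, and put
\[
\Psi(\vartheta,\theta)=\sum_{k\in K_0}\sum_{b\in\cB}w_{kb}(\vartheta)\log\big|W_bY_{kb}(\theta)\big|^2 .
\]
Let $\Theta_n=[\lambda_-/2,2\lambda_+]$ if $p=r$, and $\Theta_n=[-P,P]$ if $p<r$. Define $\tilde\lambda$ and then $\hat\lambda_K$ as the unique solutions in $\Theta_n$ of
\begin{equation}\label{eq:root}
\Psi(\lambda_-,\tilde\lambda)=0,\qquad \Psi(\tilde\lambda,\hat\lambda_K)=0 .
\end{equation}

Eigenvectors are chosen by a fixed measurable rule. If any operation is undefined, the procedure returns $\lambda_-$.

\subsection{The final estimator}
If $\varrho>0$, let $\hat\lambda_N$ be the point of $\Theta$ nearest to $\hat\lambda_{K(N)}$.

If $\varrho=0$, the information is spread over many blocks. Put $n_1=N$ and $n_{i+1}=\lfloor n_i/\log n_i\rfloor$, and use the disjoint blocks $K(n_i)$ with $n_i\ge\log N$. If the procedure stops at Step 1 or 2 in some block, take the estimator of the first such block. Otherwise take $\sum_i\pi_i\hat\lambda_{K(n_i)}$, where the weights $\pi_i$ are proportional to $J_{K(n_i)}(\lambda_-)$ and sum to one. In either case, $\hat\lambda_N$ is the point of $\Theta$ nearest to the value obtained.

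\section{Existence, uniqueness and linearization of the block estimator}\label{sect:block}

All statements in this section hold for large $n$, uniformly in $\lambda$ and $\eta$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$. The symbol $\Ot(y)$ denotes a quantity whose norm is $\lesssim y$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We intersect polynomially many such events without comment.

Put $\kappa=n^{p-r}$ and $\nu_k=\nu_k(\lambda)$. By \eqref{eq:growth} and the choice of $\gamma$, for $k\in K$ and $\theta\in\Theta_n$,
\[
1\lesssim\nu_k(\theta)\le C,\qquad \kappa\lesssim a_k\le C\kappa,\qquad \kappa|\Theta_n|\le C,\qquad nL\kappa^2=Tn^\varrho .
\]
Moreover $h\le1/m$, $m^2P\le\min(n,L)$, and $\kappa\le P^{-3}$ if $p<r$. The number $Q$ exceeds every fixed power of $n$, and $\e^P$ exceeds every fixed power of $Q$.

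The procedure is unchanged if each $x_k$ is multiplied by its own positive constant. We may therefore assume that, after the time change,
\begin{equation}\label{eq:norm}
\sigma_k=1,\qquad\int\frac{G({\rm d}\omega)}{1+\omega^2}=1 .
\end{equation}

\subsection{Separation of the bands}
Each mode is a stationary process plus a transient:
\begin{equation}\label{eq:dec}
x_k(t)=z_k(t)+c_k\e^{-\nu_kt},\quad z_k(t)=\int\frac{\e^{i\omega t}}{i\omega+\nu_k}Z_k({\rm d}\omega),\quad c_k=x_k(0)-z_k(0).
\end{equation}
By \eqref{eq:norm}, $\E z_k(t)^2\approx1$. Introduce the real centered Gaussian vectors
\[
\xi_{kb}=\int_{\Omega_b}\hat\phi_b\d Z_k,\qquad X_{kb}^\circ=\int_{\Omega_b}\frac{\hat\phi_b(\omega)}{i\omega+\nu_k}Z_k({\rm d}\omega).
\]
The pairs $(\xi_{kb},X^\circ_{kb})$ are independent over $(k,b)$. The covariance matrix $\Sigma_b$ of $\xi_{kb}$ does not depend on $k$. We have $|\partial_\omega\log(\omega^2+\nu^2)|\le1/\nu$ and ${\rm Re}\,(i\omega+\nu)^{-1}=\nu/(\omega^2+\nu^2)$. Hence, for every $u\in\R^M$ and whatever $G$ is,
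\begin{equation}\label{eq:cov}
\E(u\cdot X_{kb}^\circ)^2=\big(1+\Ot(h)\big)\frac{u^\top\Sigma_bu}{\omega_b^2+\nu_k^2},\qquad
\E(u\cdot X_{kb}^\circ)(u\cdot\xi_{kb})=\nu_k\,\E(u\cdot X_{kb}^\circ)^2 .
\end{equation}

We need two properties of the test functions. The standard bound $|\hat\chi_0(y)|\le C\e^{-c\sqrt{|y|}}$ gives $|\hat\chi(y)|\le C\e^{-c\sqrt{|y|/P}}$. Each component of $\hat\phi_b(\omega)$ is a bounded combination of $\sqrt L\,\hat\chi(L\omega\pm2\pi j)$, and $|L\omega\pm2\pi j|\ge P^{15}$ outside $\Omega_b$. Therefore
\begin{equation}\label{eq:leak}
(1+|\omega|)\,|\hat\phi_b(\omega)|\le\tau^5,\qquad\omega\notin\Omega_b .
\end{equation}
Next, without the factor $\chi$ the components of all the $\phi_b$ form an orthonormal system in $L^2(0,L)$. The Gram matrix $\Gamma_b=\int\phi_b\phi_b^\top\d t$ has trace $M\int\chi^2$, so
\begin{equation}\label{eq:gram}
0\le\Gamma_b\le\Id,\qquad\tr(\Id-\Gamma_b)\le12m/P .
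\end{equation}

\begin{Lemma}\label{lem:step1}
The following holds w.o.p. We have $|c_k|\ge1/Q$ for all $k\in K$. If the procedure stops at Step 1, then $|x_k(0)|\ge Q$ for the selected $k$, and $|\hat\lambda_K-\lambda|\le Q^{-1/2}$. If it does not, then for all $k\in K$, all $b$ and all unit vectors $u$,
\begin{gather}
|X_{kb}-X_{kb}^\circ|+|Y_{kb}(\lambda)-\xi_{kb}|\le\tau^4,\label{eq:couple}\\
u^\top\Sigma_bu-\tau^2\le u^\top S_bu\le Q^3u^\top\Sigma_bu+\tau^2.\label{eq:crude}
\end{gather}
\end{Lemma}

\begin{proof}
The Gaussian variables $x_k(L)$ and $c_k$ have variance $\approx1$. Whatever their means, they exceed $1/Q$ in modulus w.o.p. Also $|z_k(0)|+|z_k(1)|+|z_k(L)|\lesssim1$ w.o.p.

If Step 1 selects $k$, then $|x_k(0)|\ge Q$, and \eqref{eq:dec} gives $x_k(1)/x_k(0)=\e^{-\nu_k}+\Ot(1/Q)$. Thus $|\hat\lambda_K-\lambda|\lesssim1/(\kappa Q)$.

Otherwise $|x_k(0)|\le Q^2(|z_k(L)|+|c_k|\e^{-\nu_kL})$ for all $k$, whence $|c_k|\le Q^3$. The transient is then at most $\tau^5$ on $[L/P,L]$, which contains the support of $\phi_b$. In particular $1/Q\le|x_k(L)|\lesssim1$. The vectors $\int\phi_bz_k\d t-X_{kb}^\circ$ and $Y_{kb}(\lambda)-\xi_{kb}$ are spectral integrals over the complement of $\Omega_b$. By \eqref{eq:leak} and \eqref{eq:norm}, their second moments are $\lesssim\tau^{10}$. This proves \eqref{eq:couple}.

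Apply Lemma~\ref{lem:gauss}(ii) to the vectors $(1+\omega_b^2)^{1/2}\Sigma_b^{-1/2}X_{kb}^\circ$, $k\in K_1$, with the inverse taken on the range of $\Sigma_b$. Together with \eqref{eq:cov}, it shows that w.o.p., for all $u$,
\[
\sum_{k\in K_1}(u\cdot X_{kb}^\circ)^2\approx\frac{m^2}{1+\omega_b^2}\,u^\top\Sigma_bu .
\]
The fraction lies between $P$ and $n$. Now \eqref{eq:crude} follows from \eqref{eq:couple} and the bounds on $|x_k(L)|$.
\end{proof}

\subsection{Deficient rank}
The next lemma shows that a loss of degrees of freedom in the noise makes the problem easier.

\begin{Lemma}\label{lem:step2}
W.o.p., if the procedure stops at Step 2, then $|\hat\lambda_K-\lambda|\le Q^{-1/2}$.
\end{Lemma}

\begin{proof}
We first show that $\psi$ amplifies the transient. Put $F=\sum_i|\hat\psi_i|^2$. The $\psi_i$ are products of $\chi(\cdot/L)$ with orthonormal functions on $[0,L]$, so $F\le L$ by Bessel's inequality. A bad band contributes more than $M-D=16m/P$ functions. By \eqref{eq:gram}, their squared norms add up to at least $4m/P$. Plancherel's identity yields
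\[
\int F\d\omega\ge2\pi\,\frac{\bar b}{P^2}\,\frac{4m}P\ge\frac{4L}{P^2}.
\]
Let $\Omega_*=\{|\omega|\le2P:F(\omega)\ge1\}$. By \eqref{eq:leak}, $\int F\le L|\Omega_*|+4P+1$. Consequently $|\Omega_*|\ge P^{-2}$.

The function $R_0=|\widehat{1_{[0,1]}}|^2$ is at most $1$. Hence $\log R\ge\log R_0+P^6\,1_{\Omega_*}$. Lemma~\ref{lem:factor}, applied to $R$ and to $R_0$, shows that $\Lambda=\int\e^{-\nu_nt}\psi(t)\d t$ satisfies
\[
\log\Lambda\ge\log\frac{1-\e^{-\nu_n}}{\nu_n}+\frac{P^6}{2\pi}\,\frac{\nu_n|\Omega_*|}{\nu_n^2+4P^2}\ge P .
\]

The stationary part is amplified only polynomially. Indeed, \eqref{eq:crude} and \eqref{eq:leak} give $\int|\hat\psi_i|^2(1+\omega^2)^{-1}\d G\le3\tau$, so
\[
\int\frac{|\hat\psi|^2}{\omega^2+\nu_n^2}\d G\lesssim\int\frac R{1+\omega^2}\d G\le1+3M\bar b\le n^C .
\]
The function $\psi$ is determined by the modes in $K_1$, which are independent of $z_n$. Given these modes, $\int\psi(t)z_n(t+s)\d t$ is centered Gaussian, and its variance is the left-hand side above. Therefore, w.o.p.,
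\[
\int\psi(t)x_n(t+s)\d t=c_n\Lambda\,\e^{-\nu_ns}+O(n^C),\qquad s=0,1 .
\]
Since $|c_n|\Lambda\ge\e^P/Q$, the ratio in Step 2 equals $\e^{-\nu_n}+O(1/Q)$. We conclude as in Lemma~\ref{lem:step1}.
\end{proof}

\subsection{Empirical whitening}
The function $\Psi$ does not change if $W_b$ is replaced by its multiple
\[
\overline W_b=\big(D/\tr(W_b\Sigma_bW_b^\top)\big)^{1/2}W_b .
\]
Let $\mathcal F$ be the $\sigma$-field generated by $Z_k$, $k\in K_1\cup K_2$. Let $\mathcal E\in\mathcal F$ be the event that fewer than $\bar b/P^2$ bands are bad, the matrices $\overline W_b$ are defined, and
\begin{equation}\label{eq:white}
\|\overline W_b\Sigma_b\overline W_b^\top-\Id\|\le1/P,\qquad\|\overline W_b\|\le2/\tau,\qquad b\in\cB .
\end{equation}

\begin{Lemma}\label{lem:white}
W.o.p., if the procedure reaches Step 3, then $\mathcal E$ occurs.
\end{Lemma}

\begin{proof}
By \eqref{eq:crude}, the matrix $\tilde\Sigma_b=\Pi_b\Sigma_b\Pi_b^\top$ satisfies $\tilde\Sigma_b\ge\tau^2\Id$ for every good $b$. Condition on the modes in $K_1$, assuming this property and that fewer than $\bar b/P^2$ bands are bad.

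For $k\in K_2$ and $b\in\cB_*$, \eqref{eq:cov} gives $(\Pi_bX_{kb}^\circ)_1=q_{kb}g_{kb}$. Here the $g_{kb}$ are independent standard Gaussian variables, and $q_{kb}^2\approx(\tilde\Sigma_b)_{11}/(1+\omega_b^2)$. Since $\E|g_{kb}|^{\pm1/2}<\infty$, Markov's inequality shows that $\prod_{b\in\cB_*}|g_{kb}|^{1/P}\in[1/C,C]$ with probability at least $1-2\e^{-P}$.

Define $\sigma_k^\circ$ like $\hat\sigma_k$, with $X^\circ$ in place of $X$. We have just shown that w.o.p.\ $\sigma_k^\circ\approx\sigma^\circ$, where the number $\sigma^\circ$ does not depend on $k$. Moreover $|q_{kb}g_{kb}|\ge\tau^2$ w.o.p., so \eqref{eq:couple} implies $\hat\sigma_k=(1+O(\tau^2))\sigma_k^\circ$.

Now condition also on the $\sigma_k^\circ$, which are independent of the vectors $X^\circ_{kb}$ with $b\in\cB$. For such $b$, the vectors
\[
(1+\omega_b^2)^{1/2}\,(\sigma^\circ/\sigma_k^\circ)\,\tilde\Sigma_b^{-1/2}\Pi_bX_{kb}^\circ,\qquad k\in K_2,
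\]
are independent and centered Gaussian. By \eqref{eq:cov}, their covariances are $t_k(\Id+\Ot(h))$ with scalars $t_k\approx1$. By Lemma~\ref{lem:gauss}(ii), the sum of their outer products is $(\sum t_k)(\Id+\Ot(m^{-1/2}))$ w.o.p. Replacing $X_{kb}^\circ,\sigma_k^\circ$ by $X_{kb},\hat\sigma_k$ changes each vector by at most $\tau$.

Thus $\tilde\Sigma_b^{-1/2}\hat\Sigma_b\tilde\Sigma_b^{-1/2}$ is a positive multiple of $\Id+\Ot(m^{-1/2})$. Its inverse has the same eigenvalues as $W_b\Sigma_bW_b^\top$. This proves the first bound in \eqref{eq:white}. The second follows from the first and from $\tilde\Sigma_b\ge\tau^2\Id$.
\end{proof}

\subsection{The estimating equation}
We use the Euclidean norm and scalar product for arrays indexed by $K_0\times\cB$.

\begin{Lemma}\label{lem:weights}
On $\mathcal E$, for $\vartheta,\theta\in\Theta_n$ and $i=0,1,2$,
\begin{gather}
|\partial_\theta^iw_{kb}(\theta)|\lesssim\kappa^{i+1},\qquad|\partial_\theta^iw(\theta)|\lesssim\kappa^i(n^\varrho/m)^{1/2},\label{eq:w1}\\
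m\langle w(\vartheta),w(\theta)\rangle=J_K(\vartheta,\theta)+\Ot(n^\varrho/P),\label{eq:w2}\\
cn^\varrho\le J_K(\vartheta,\theta)\lesssim n^\varrho,\qquad|\nabla J_K(\vartheta,\theta)|\lesssim\kappa n^\varrho.\label{eq:w3}
\end{gather}
\end{Lemma}

\begin{proof}
We have $|\partial_\theta^is_k(\theta,\omega)|\lesssim\kappa^{i+1}/(1+\omega^2)$ and $n\kappa^2/h=Tn^\varrho/(2\pi m)$. The projection consists of centering in $k$ and in $b$. This gives \eqref{eq:w1}.

Let $\bar s$ be the average of $s_k$ over $K$. We claim that
\[
h\langle w(\vartheta),w(\theta)\rangle=\int_0^\infty\sum_{k\in K}(s_k-\bar s)(\vartheta,\omega)\,(s_k-\bar s)(\theta,\omega)\d\omega+\Ot(n\kappa^2/P).
\]
There are four sources of error.
\begin{itemize}
\item The averages over $b\in\cB$ are $\Ot(\kappa/P)$ and $h|\cB|\le2P$, so centering in $b$ contributes $\Ot(n\kappa^2/P)$.
\item The bands outside $\cB$ have total length $O(1/P)$ and contribute $\Ot(n\kappa^2/P)$.
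\item The Riemann sum and the truncation at frequency $P$ contribute $\Ot(n\kappa^2(h+P^{-3}))$.
\item Replacing $K_0$ by $K$ contributes $\Ot(m^2\kappa^2)$.
\end{itemize}
This proves the claim. It implies \eqref{eq:w2}, because $m/h=L/(2\pi)$ and
\begin{equation}\label{eq:int}
\frac L{2\pi}\int_0^\infty s_j(\vartheta,\omega)s_k(\theta,\omega)\d\omega=\frac{La_ja_k}{\nu_j(\vartheta)+\nu_k(\theta)}=\frac{T\alpha_j\alpha_k}{\mu_j(\vartheta)+\mu_k(\theta)} .
\end{equation}

The upper bounds in \eqref{eq:w3} follow from \eqref{eq:J}. For the lower bound, let first $p=r$. By \eqref{eq:J} and \eqref{eq:int}, $n^{-\varrho}J_K(\vartheta,\theta)$ converges uniformly to the continuous function
\[
\frac T{2\pi}\int_0^\infty{\rm cov}\big(f_\vartheta(U,\omega),f_\theta(U,\omega)\big)\d\omega,\qquad
f_\theta(u,\omega)=\frac{2\alpha_*(\alpha_*\theta+\beta_*)u^{2r}}{\omega^2+(\alpha_*\theta+\beta_*)^2u^{2r}},
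\]
where $U$ is uniform on $[0,1]$. For $\omega>0$ both functions are strictly increasing in $u$, so their covariance is positive.

If $p<r$, the gradient bound gives $J_K(\vartheta,\theta)=J_K(\lambda)+\Ot(n^\varrho/P^2)$. A sum of squared deviations from the mean decreases when terms are removed, so $J_K(\lambda)\ge J_{\{n/2<k\le n\}}(\lambda)$. After division by $n^\varrho$, the latter converges to $\frac T2\int_0^\infty{\rm var}(\alpha_*U^p\e^{-\beta_*U^rt})\d t>0$, with $U$ uniform on $[1/2,1]$.
\end{proof}

\begin{Lemma}\label{lem:slope}
W.o.p., if the procedure reaches Step 3, then for all $\vartheta,\theta\in\Theta_n$,
\[
m\,\partial_\theta\Psi(\vartheta,\theta)=J_K(\vartheta,\theta)+\Ot(n^\varrho/P).
\]
\end{Lemma}

\begin{proof}
Condition on $\mathcal F$ and assume $\mathcal E$. Fix $k\in K_0$ and $b\in\cB$, and write $\xi=\overline W_b\xi_{kb}$ and $X=\overline W_bX_{kb}^\circ$. By \eqref{eq:cov},
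\[
\E|\xi|^2=D,\qquad\E|X|^2=\frac{(1+\Ot(h))D}{\omega_b^2+\nu_k^2},\qquad\E\xi\cdot X=\nu_k\E|X|^2 .
\]
By \eqref{eq:white}, the covariance matrices of $\xi$, $X$ and $\xi+X$ have norm $\lesssim1$. Lemma~\ref{lem:gauss}(i) with $t=\log^2n$ shows that w.o.p.\ $|\xi|^2$, $|X|^2$ and $\xi\cdot X$ are within $\Ot(\sqrt D)$ of their means.

We have $Y_{kb}(\theta)=Y_{kb}(\lambda)+\delta X_{kb}$, where $\delta=(\theta-\lambda)a_k$ is bounded. So $|\overline W_bY_{kb}(\theta)|^2/D$ is a quadratic polynomial in $\delta$. By the above, \eqref{eq:couple} and \eqref{eq:white}, its coefficients are within $\Ot(m^{-1/2})$ of those of
\[
1+\frac{2\delta\nu_k+\delta^2}{\omega_b^2+\nu_k^2}=\frac{\omega_b^2+\nu_k(\theta)^2}{\omega_b^2+\nu_k^2}\approx1 .
\]
Hence $\partial_\theta\log|\overline W_bY_{kb}(\theta)|^2=s_k(\theta,\omega_b)+\Ot(\kappa m^{-1/2})$, uniformly on $\Theta_n$.

Multiply by $mw_{kb}(\vartheta)$ and sum. The main term is $m\langle w(\vartheta),w(\theta)\rangle$, since $w(\theta)$ is an orthogonal projection. The error is $\Ot(m^{1/2}n\bar b\kappa^2)=\Ot(n^\varrho P^{-7})$. Now use \eqref{eq:w2}.
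\end{proof}

On $\mathcal E$ define
\[
\varepsilon_{kb}=\log|\overline W_b\xi_{kb}|^2-\E\big[\log|\overline W_b\xi_{kb}|^2\,\big|\,\mathcal F\big],\qquad
\Psi^\circ(\vartheta)=\sum_{k\in K_0}\sum_{b\in\cB}w_{kb}(\vartheta)\varepsilon_{kb},
\]
and put $\Xi_K=-m\Psi^\circ(\lambda)/J_K(\lambda)$. Off $\mathcal E$ put $\Xi_K=0$. Given $\mathcal F$, on $\mathcal E$, the $\varepsilon_{kb}$ are independent and centered. By Lemma~\ref{lem:gauss}(iii) and $D/m\to2$, their conditional moments satisfy
\begin{equation}\label{eq:mom}
m\,\E\varepsilon_{kb}^2=1+o(1),\qquad\|\varepsilon_{kb}\|_{L^j}\le C_jm^{-1/2}\quad\text{for each fixed }j .
\end{equation}
With \eqref{eq:w2} and \eqref{eq:w3}, this gives
\begin{equation}\label{eq:Xi}
\E[\Xi_K\mid\mathcal F]=0,\qquad\E[\Xi_K^2\mid\mathcal F]=\frac{1+o(1)}{J_K(\lambda)}\,1_{\mathcal E}.
\end{equation}

\begin{Theorem}\label{thm:block}
Uniformly in $\lambda$ and $\eta$, one of the following holds w.o.p.
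\begin{itemize}
\item[(a)] The procedure stops at Step 1 or 2, and $|\hat\lambda_K-\lambda|\le Q^{-1/2}$.
\item[(b)] The procedure reaches Step 3, each equation in \eqref{eq:root} has exactly one solution in $\Theta_n$, and
\[
|\hat\lambda_K-\lambda-\Xi_K|\le\big(PJ_K(\lambda)\big)^{-1/2}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
By the preceding lemmas we may assume that Step 3 is reached and that $\mathcal E$ occurs. The conditional mean subtracted in $\varepsilon_{kb}$ does not depend on $k$, and $\sum_kw_{kb}=0$. Also $|\overline W_b\xi_{kb}|^2\ge D/2$ w.o.p. Hence \eqref{eq:couple} and \eqref{eq:white} give
\[
\Psi(\vartheta,\lambda)=\Psi^\circ(\vartheta)+O(\tau),\qquad\vartheta\in\Theta_n .
\]

By the Marcinkiewicz--Zygmund inequality, \eqref{eq:mom} and \eqref{eq:w1}, each fixed conditional $L^j$-norm of $m\,\partial^i\Psi^\circ(\vartheta)$ is $\lesssim\kappa^in^{\varrho/2}$ for $i=0,1,2$. We combine this with $\sup_{\Theta_n}|f|\le|f(\lambda)|+\int_{\Theta_n}|f'|$, with $\kappa|\Theta_n|\le C$, and with Markov's inequality for large $j$. It follows that w.o.p.
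\begin{equation}\label{eq:sup}
m\sup_{\Theta_n}|\partial^i\Psi^\circ|\le P^{1/4}\kappa^in^{\varrho/2},\qquad i=0,1 .
\end{equation}

By Lemma~\ref{lem:slope} and \eqref{eq:w3}, $m\,\partial_\theta\Psi\ge cn^\varrho$ on $\Theta_n^2$. The interval of radius $CP^{1/4}n^{-\varrho/2}$ around $\lambda$ lies in $\Theta_n$, and $\kappa$ times its radius is at most $P^{-2}$. For $p=r$ this holds because $\varrho>1$, and for $p<r$ because $\varrho\ge0$ and $\kappa\le P^{-3}$. Thus, for every $\vartheta\in\Theta_n$, the function $\Psi(\vartheta,\cdot)$ has exactly one zero in $\Theta_n$, and the zero lies in this interval.

In particular $\kappa|\tilde\lambda-\lambda|$ and $\kappa|\hat\lambda_K-\lambda|$ are at most $P^{-2}$. By the mean value theorem, \eqref{eq:sup}, Lemma~\ref{lem:slope} and \eqref{eq:w3},
\[
\hat\lambda_K-\lambda=-\frac{m\Psi(\tilde\lambda,\lambda)}{m\,\partial_\theta\Psi(\tilde\lambda,\theta^*)}
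=-\frac{m\Psi^\circ(\lambda)+O(n^{\varrho/2}/P)}{J_K(\lambda)\big(1+\Ot(1/P)\big)}
=\Xi_K+\Ot(P^{-3/4}n^{-\varrho/2}),
\]
where $\theta^*$ lies between $\lambda$ and $\hat\lambda_K$. Since $J_K(\lambda)\lesssim n^\varrho$, this proves (b).
\end{proof}

\section{Exact minimax risk}\label{sect:minimax}

We return to the original time scale.

\subsection{Upper bound}

\begin{Proposition}\label{prop:upper}
We have $\limsup_{N\to\infty}\sup_{\lambda,\eta}J_N(\lambda)\,\E(\hat\lambda_N-\lambda)^2\le1$.
\end{Proposition}

\begin{proof}
Projection onto $\Theta$ does not increase the error, and it makes the error bounded.

Let $\varrho>0$ and $K=K(N)$. Then $J_K/J_N\to1$ uniformly, by \eqref{eq:J}. In both cases of Theorem~\ref{thm:block},
\[
|\hat\lambda_N-\lambda|\le|\Xi_K|+o(J_N^{-1/2})
\]
with a deterministic remainder. The exceptional event has probability $o(1/J_N)$. The claim follows from \eqref{eq:Xi}.

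Let $\varrho=0$, so that $p<r$. For each block the double sum in \eqref{eq:J} contributes $O(1)$. The single sum equals $(1+o(1))\frac{T\alpha_*^2}{2\beta_*}\log\log n_i$, uniformly in $i$ and on $\Theta$. The blocks cover all modes between $\log N$ and $N$. Writing $J^{(i)}=J_{K(n_i)}(\lambda)$, we obtain
\[
\sum_iJ^{(i)}=(1+o(1))J_N,\qquad\pi_i=(1+o(1))J^{(i)}/J_N .
\]
The $n_i$ decrease at least geometrically and are at least $\log N$. So the exceptional events of all the blocks have total probability $o(1/\log N)$. If some block is in case (a), the error is at most $\exp(-\frac12(\log\log N)^2)=o(J_N^{-1/2})$. Otherwise the weighted average differs from $\lambda+\sum_i\pi_i\Xi_{K(n_i)}$ by at most
\[
\frac C{J_N}\sum_i(J^{(i)})^{1/2}n_i^{-\gamma/2}=O(1/J_N).
\]
The variables $\Xi_{K(n_i)}$ are independent and centered. By \eqref{eq:Xi}, their weighted sum has second moment at most $(1+o(1))/J_N$.
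\end{proof}

\subsection{Lower bound}
The hardest alternatives change the colour of the noise so as to cancel the average effect of a change of $\lambda$.

\begin{Proposition}\label{prop:lower}
Every sequence of estimators $\check\lambda_N$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{\lambda,\eta}J_N(\lambda)\,\E(\check\lambda_N-\lambda)^2\ge1 .
\]
This remains true if $\sigma_k=1$ and $x_k(0)=0$ are known.
\end{Proposition}

\begin{proof}
Fix an interior point $\lambda_0$ of $\Theta$. Let $v_k=v_k^{\lambda_0}$, $\bar v=N^{-1}\sum_{k\le N}v_k$ and $J=J_N(\lambda_0)$. For fixed $u\in\R$ put $\delta=u/\sqrt J$ and $\theta=\lambda_0+\delta$. Take the drift parameter $\theta$, $\sigma_k=1$, $x_k(0)=0$, and
\[
{\rm d}\zeta_k(t)={\rm d}B_k(t)+\delta\Big(\int_{-\infty}^t\bar v(t-s)\d B_k(s)\Big)\d t,
\]
where the $B_k$ are independent two-sided Brownian motions. This noise belongs to our class.

The data are equivalent to the processes ${\rm d}y_k={\rm d}x_k+\mu_k(\lambda_0)x_k\d t$, which are white noises when $u=0$. Let $\mathcal V_k^\theta$ and $\bar{\mathcal V}$ be the Volterra operators on $L^2(0,T)$ with kernels $v_k^\theta(t-s)$ and $\bar v(t-s)$, $s<t$. Let $\mathcal H:L^2(0,\infty)\to L^2(0,T)$ have kernel $\bar v(t+s)$. Since $\dot y_k=(\Id-\delta\mathcal V_k^\theta)\dot\zeta_k$, the covariance operator of $\dot y_k$ is
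\[
(\Id-\delta\mathcal V_k^\theta)\big[(\Id+\delta\bar{\mathcal V})(\Id+\delta\bar{\mathcal V})^*+\delta^2\mathcal H\mathcal H^*\big](\Id-\delta\mathcal V_k^\theta)^* .
\]
The three operators have norm at most $1/\lambda_-$, because $\|v_k^\theta\|_{L^1}=\alpha_k/\mu_k(\theta)$. Their Hilbert--Schmidt norms are at most $C(\|v_k\|_{L^2}+\|\bar v\|_{L^2})$. Also $\|\mathcal V_k^\theta-\mathcal V_k^{\lambda_0}\|_{HS}\le C|\delta|\,\|v_k\|_{L^2}$.

Expanding the product, we find that $(\dot y_1,\dots,\dot y_N)$ has covariance $\Id+u\mathcal A_N+\mathcal R_N$, where
\[
\mathcal A_N=J^{-1/2}\bigoplus_{k\le N}\big[(\bar{\mathcal V}-\mathcal V_k^{\lambda_0})+(\bar{\mathcal V}-\mathcal V_k^{\lambda_0})^*\big],\qquad\|\mathcal R_N\|_{HS}^2\le C\delta^4I_N .
\]
By \eqref{eq:eff}, $\|\mathcal R_N\|_{HS}\to0$. Further, $\|\mathcal A_N\|\to0$ and
\[
\|\mathcal A_N\|_{HS}^2=\frac2J\sum_{k\le N}\int_0^T(T-t)(v_k-\bar v)^2\d t\longrightarrow2,
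\]
because $\sum_k\int_0^\infty t(v_k-\bar v)^2\d t\le\sum_k\alpha_k^2/(4\mu_k^2)=o(I_N)$.

Let $l_j$ be the eigenvalues of $u\mathcal A_N+\mathcal R_N$. Let $g_j$ be the coordinates of the data in its eigenbasis, which are independent standard Gaussian under $u=0$. Since $\max|l_j|\to0$ and $\sum l_j^2\to2u^2$, the log-likelihood ratio of $u$ against $0$ is
\[
\frac12\sum_j\Big(\frac{l_jg_j^2}{1+l_j}-\log(1+l_j)\Big)=\frac12\sum_jl_j(g_j^2-1)-\frac{u^2}2+o_{\mathbb P}(1).
\]
The first term on the right is a double Wiener integral. It is linear in the operator, and its variance is half the squared Hilbert--Schmidt norm. It therefore equals $u\Delta_N+o_{\mathbb P}(1)$, where $\Delta_N$ corresponds to $\mathcal A_N$. By Lyapunov's theorem, $\Delta_N$ converges in law to $\mathcal N(0,1)$.

The family is thus locally asymptotically normal with unit information. The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} states that in such a family any estimators $\check u_N$ satisfy
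\[
\sup_{U\subset\R\text{ finite}}\ \liminf_{N\to\infty}\ \max_{u\in U}\mathbb E_u(\check u_N-u)^2\ge1 .
\]
Apply this to $\check u_N=\sqrt J(\check\lambda_N-\lambda_0)$, and note that $J_N(\theta)/J\to1$.
\end{proof}

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:growth}. If $\varrho\ge0$, that is, if $\sum_k\alpha_k^2/\mu_k=\infty$, then
\[
\lim_{N\to\infty}\inf_{\check\lambda_N}\sup_{\lambda,\eta}J_N(\lambda)\,\E(\check\lambda_N-\lambda)^2
=\lim_{N\to\infty}\sup_{\lambda,\eta}J_N(\lambda)\,\E(\hat\lambda_N-\lambda)^2=1 .
\]
The infimum is over all estimators based on the first $N$ modes. The supremum is over $\lambda\in\Theta$, all non-zero continuous centered Gaussian noises with stationary increments, all positive intensities and all initial values.

If $\varrho<0$, there is no consistent estimator, even for known white noise and zero initial values.
\end{Theorem}

\begin{proof}
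The first part combines Propositions~\ref{prop:upper} and~\ref{prop:lower}. For white noise, Girsanov's theorem shows that the Kullback--Leibler divergence between the laws of the data under $\lambda$ and $\theta$ is
\[
\tfrac12(\theta-\lambda)^2\sum_{k\le N}\alpha_k^2\,\E\int_0^Tx_k^2\d t\le\tfrac12(\theta-\lambda)^2I_N(\lambda).
\]
For $\varrho<0$ this is bounded in $N$, which excludes consistency. This last fact is due to \cite{HR}.
\end{proof}

\subsection{Asymptotic normality}
For degenerate noises the error can be much smaller than $J_N^{-1/2}$. A weak lower bound on the spectrum rules this out for our estimator.

\begin{Theorem}\label{thm:clt}
Let $\varrho\ge0$, let $\lambda$ be an interior point of $\Theta$, and fix $\eta$. Suppose that for some $A>0$ the absolutely continuous part of $G$ has density at least $|\omega|^{-A}$ for large $|\omega|$, and that $|x_k(0)|/\sigma_k=O(k^A)$. Then
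\begin{equation}\label{eq:clt}
\sqrt{J_N(\lambda)}\,(\hat\lambda_N-\lambda)\longrightarrow\mathcal N(0,1)\quad\text{in law}.
\end{equation}
The same holds under every law of $(x_k)_{k\ge1}$ that is absolutely continuous with respect to this one.
\end{Theorem}

\begin{proof}
Consider a block $K(n)$. The integral normalized to one in \eqref{eq:norm} equals $\int(n^{2r}+\omega^2)^{-1}G({\rm d}\omega)$ in terms of the original measure, so it lies in $[cn^{-2r},C]$. After normalization we therefore have $|x_k(0)|\le n^C<Q$. By Lemma~\ref{lem:step1}, w.o.p.\ the procedure passes Step 1.

The normalized spectral measure dominates $n^{-C}\d\omega$ on $\Omega_b$ for $2\le b\le\bar b$. By Plancherel's identity and \eqref{eq:leak}, $\Sigma_b\ge n^{-C}(2\pi\Gamma_b-\tau\Id)$. By \eqref{eq:gram}, at most $14m/P<M-D$ eigenvalues of $\Gamma_b$ are below $1/8$. Now \eqref{eq:crude} shows that all bands $b\ge2$ are good. Hence case (b) of Theorem~\ref{thm:block} and the event $\mathcal E$ hold w.o.p.

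By the proof of Proposition~\ref{prop:upper}, it remains to treat $\Xi_{K(N)}$ if $\varrho>0$, and $\sum_i\pi_i\Xi_{K(n_i)}$ if $\varrho=0$. Condition on the $\sigma$-fields $\mathcal F$ of all the blocks. We obtain a sum of independent centered terms with total variance $(1+o(1))/J_N$. By \eqref{eq:mom}, the terms have bounded kurtosis. By Lemma~\ref{lem:weights}, each carries at most a fraction $\max w_{kb}^2/|w|^2\lesssim m/(nL)$ of the variance of its block. Lyapunov's theorem gives \eqref{eq:clt}.

Finally, $\hat\lambda_N$ uses only modes with index at least $k_N$, where $k_N\to\infty$. It is therefore independent of any given function of finitely many modes once $N$ is large. Every probability density is an $L^1$-limit of such functions, which proves the last assertion.
\end{proof}

\subsection{Examples}
Take the equation treated in \cite[Section 5.3]{KS},
\[
\partial_tu=\lambda_1\Delta u-\lambda_2u+\text{noise},
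\]
on a smooth bounded domain in $\R^d$ with Dirichlet boundary conditions. One coefficient is known and the other is estimated. By Weyl's law, $p=r=2/d$ for $\lambda_1$, while $p=0$ and $r=2/d$ for $\lambda_2$. Theorem~\ref{thm:main} and \eqref{eq:eff} give the following values.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\text{parameter}&d&\text{minimax rate}&\lim J_N/I_N\\\hline
\lambda_1&1&N^{-3/2}&3\pi/4-2=0.356\ldots\\
\lambda_1&2&N^{-1}&(8\log2-5)/3=0.181\ldots\\
\lambda_1&3&N^{-5/6}&6-15\pi/8=0.109\ldots\\
\lambda_2&2&(\log N)^{-1/2}&1\\
\lambda_2&3&N^{-1/6}&3\pi/4-2=0.356\ldots
\end{array}
\]
For $\lambda_1$, the estimator of \cite{KS} uses the fractional covariance and reaches these rates only when $H<3/4$. For $\lambda_2$, its consistency theorem requires $d>2$ and $d\ge4H$. In contrast, the planar mean-reversion coefficient can be estimated under completely unknown noise with the same asymptotic variance as under known white noise.

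Theorem~\ref{thm:clt} also covers an equation with an unknown nonlinearity.

\begin{Corollary}
Let $u$ be the mild solution in $L^2(0,1)$ of
\[
{\rm d}u=\big(\lambda\Delta u+f(u)\big)\d t+\sigma\d B^H,\qquad u(0)=0,
\]
with Dirichlet boundary conditions. Here $B^H$ is a cylindrical fractional Brownian motion with $H\in(1/4,1)$, $\sigma>0$, $f:\R\to\R$ is Lipschitz, and $\lambda$ is an interior point of $\Theta$. Then \eqref{eq:clt} holds, although $\hat\lambda_N$ does not use $f$, $\sigma$ or $H$.
\end{Corollary}

\begin{proof}
We use the standard Girsanov argument, cf.\ \cite{DMP}. The mean squared $L^2$-increments of the stochastic convolution are bounded by
\[
C\sum_k\min(|t-s|^{2H},k^{-4H})\le C|t-s|^{2H-1/2}.
\]
Hence $u$ and $f(u)$ are H\"older continuous in $L^2(0,1)$ of every order below $H-1/4$, and in particular of some positive order above $H-1/2$.

Write $B^H$ as the Volterra transform of a cylindrical Brownian motion $B$. By the explicit formulas for the inverse transform \cite{NO}, this regularity implies that $B^H+\sigma^{-1}\int_0^\cdot f(u)\d t$ is the transform of $B+\int_0^\cdot q\d t$, where $q$ is adapted and $\int_0^T\|q\|^2\d t<\infty$ almost surely. By Girsanov's theorem and localization, the law of $B+\int_0^\cdot q\d t$ is absolutely continuous with respect to that of $B$. So the law of $u$ is absolutely continuous with respect to the law for $f=0$, and Theorem~\ref{thm:clt} applies.
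\end{proof}

\section{Conclusions}\label{sect:concl}

Drift estimation in a diagonalizable linear SPDE needs no model for the autocorrelation of the noise. It is enough that the modes are driven by independent Gaussian noises with stationary increments and a common law up to scale. The exact minimax risk is then $1/J_N$, and the hardest noises are small perturbations of white noise.

The result is asymptotic. The tuning exponents were chosen to make the proof uniform over all spectral measures, and they are not intended for moderate $N$. We also assumed exact observations, on which Steps 1 and 2 rely. Practical tuning, observation errors and noise correlated between modes remain to be studied.

\appendix

\section{Elements of Gaussian concentration}

\begin{Lemma}\label{lem:gauss}
\begin{itemize}
\item[(i)] Let $X$ be a centered Gaussian vector in $\R^D$ with covariance at most $\Id$. Then $\big||X|^2-\E|X|^2\big|\le2\sqrt{Dt}+2t$ with probability at least $1-2\e^{-t}$.
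\item[(ii)] Let $X_1,\dots,X_{m^2}$ be independent vectors as in {\rm(i)}, with $D\le2m$. Then $\|\sum_k(X_kX_k^\top-\E X_kX_k^\top)\|\le Cm^{3/2}$ with probability at least $1-2\e^{-m}$.
\item[(iii)] Let $X$ be a centered Gaussian vector in $\R^D$ whose covariance is within $\epsilon\le1/2$ of $\Id$ in operator norm. Put $\varepsilon=\log|X|^2-\E\log|X|^2$. Then $\|\varepsilon\|_{L^j}\le C_jD^{-1/2}$ for fixed $j$ and large $D$. Moreover $D\,\E\varepsilon^2\to2$ as $D\to\infty$ and $\epsilon\to0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) follows from \cite[Lemma 1]{LM}.

For (ii), take a $1/4$-net of the unit sphere with at most $9^{2m}$ points. For each $u$ in the net, apply (i) with $t=6m$ to the vector $(u\cdot X_k)_{k\le m^2}$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net.

For (iii), let $V=|X|^2/\E|X|^2$. Then $\|V-1\|_{L^j}\le C_jD^{-1/2}$ and $D\,{\rm var}\,V\to2$. Comparison with a $\chi^2$ variable shows that each fixed moment of $1/V$ is bounded for large $D$. Since $0\le V-1-\log V\le(V-1)^2/V$, we get $\|\log V-(V-1)\|_{L^j}\le C_j/D$.
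\end{proof}

\section{Spectral factorization}

\begin{Lemma}\label{lem:factor}
Let $f_1,\dots,f_s$ be real square-integrable functions supported in $[0,l]$, not all zero, and let $R=\sum_i|\hat f_i|^2$. There is a unique real $\psi\in L^2$ supported in $[0,l]$, called the outer factor of $R$, such that $|\hat\psi|^2=R$ and
\[
\int_0^l\e^{-\nu t}\psi(t)\d t=\exp\Big(\frac1{2\pi}\int_\R\frac{\nu\log R(\omega)}{\nu^2+\omega^2}\d\omega\Big),\qquad\nu>0 .
\]
The outer factor of $|\widehat{1_{[0,1]}}|^2$ is $1_{[0,1]}$.
\end{Lemma}

\begin{proof}
The function $R$ is non-negative and integrable on $\R$, and it extends to an entire function of exponential type at most $l$. By the Fej\'er--Riesz theorem for entire functions \cite[Theorem 7.5.1]{Boas}, it is the squared modulus of an entire function of type at most $l/2$. By the Paley--Wiener theorem, $R=|F|^2$, where $F$ is the Fourier transform of an $L^2$ function supported in $[0,l]$.

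This support condition means that both $F$ and $\e^{il\omega}\overline F$ belong to the Hardy space $H^2$ of the upper half-plane. Write $F=F_{\rm in}F_{\rm out}$, with $F_{\rm in}$ inner, $F_{\rm out}$ outer and $F_{\rm out}(i)>0$. Then $\e^{il\omega}\overline{F_{\rm out}}=F_{\rm in}\e^{il\omega}\overline F\in H^2$. Hence $F_{\rm out}=\hat\psi$ with $\psi$ supported in $[0,l]$.

Since $R$ is even, $F_{\rm out}(-\bar z)=\overline{F_{\rm out}(z)}$. So $\psi$ is real and $F_{\rm out}(i\nu)>0$. The displayed identity is the Poisson formula for $\log|F_{\rm out}(i\nu)|$, and it determines $\psi$.

Finally, $(\e^{iz}-1)/(iz)$ is entire, has no zeros in the open upper half-plane, and does not decay exponentially on the positive imaginary axis. It is therefore outer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{CKL} I. Cialenco, H.-J. Kim and S. V. Lototsky, Statistical analysis of some evolution equations driven by space-only noise, \emph{Stat. Inference Stoch. Process.} 23 (2020), 83--103.

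\bibitem{CLP} I. Cialenco, S. V. Lototsky and J. Posp\'\i\v sil, Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, \emph{Stoch. Dyn.} 9 (2009), 169--185.

\bibitem{CD} D. S. Coates and P. J. Diggle, Tests for comparing two estimated spectral densities, \emph{J. Time Ser. Anal.} 7 (1986), 7--20.

\bibitem{DMP} T. E. Duncan, B. Maslowski and B. Pasik-Duncan, Semilinear stochastic equations in a Hilbert space with a fractional Brownian motion, \emph{SIAM J. Math. Anal.} 40 (2009), 2286--2315.

\bibitem{DM} H. Dym and H. P. McKean, \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}, Academic Press, 1976.

\bibitem{FS} K. Fokianos and A. Savvides, On comparing several spectral densities, \emph{Technometrics} 50 (2008), 317--331.

\bibitem{HR} M. Huebner and B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, \emph{Probab. Theory Related Fields} 103 (1995), 143--163.

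\bibitem{Kriz} P. K\v r\'\i\v z, A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations, \emph{Stoch. Dyn.} 20 (2020); arXiv:1901.00653.

\bibitem{KS} P. K\v r\'\i\v z and J. \v Snup\'arkov\'a, Pathwise least-squares estimator for linear SPDEs with additive fractional noise, arXiv:2203.05234 (2022).

\bibitem{LM} B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, \emph{Ann. Statist.} 28 (2000), 1302--1338.

\bibitem{NO} D. Nualart and Y. Ouknine, Regularization of differential equations by fractional noise, \emph{Stochastic Process. Appl.} 102 (2002), 103--116.

\bibitem{PR} G. Pasemann and M. Rei{\ss}, Information bounds for inference in stochastic evolution equations observed under noise, arXiv:2505.14051 (2025).

\bibitem{PS} G. Pasemann and W. Stannat, Drift estimation for stochastic reaction-diffusion systems, \emph{Electron. J. Stat.} 14 (2020), 547--579.

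\bibitem{Th} D. J. Thomson, Spectrum estimation and harmonic analysis, \emph{Proc. IEEE} 70 (1982), 1055--1096.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath, A least-squares approach to blind channel identification, \emph{IEEE Trans. Signal Process.} 43 (1995), 2982--2993.

\end{thebibliography}

\end{document}
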